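\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\I}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Detection boundaries in infinite urn schemes]{Detection boundaries for forward and backward processes of numbers of non-empty urns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract.}
We ask how small a change in an infinite urn scheme can be detected from the forward and backward processes of numbers of non-empty urns. A fraction $\eps$ of the urns is renamed at an unknown moment, so both parts of the sample obey the same Zipf law. Let $N\asymp n^\theta$ be the mean number of non-empty urns. We prove that the detection boundary has order $N^{-1/2}$ for $\theta\ge1/2$ and order $(\log N/N)^{1-\theta}$ for $\theta<1/2$. For $\theta\le 1/2$ we find the exact constants, both for the pair of processes and for one process alone. The omega-square test is rate optimal only for $\theta\ge 1/2$. We construct a single test that attains the boundary for all $\theta\le1/2$ without knowledge of the probabilities.
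\end{quote}
}

\section{Introduction}

Let $n$ balls be thrown independently into urns $1,2,\ldots$, let $X_k$ be the urn of ball $k$, and let $p_i=\P(X_k=i)$. The forward and backward processes of numbers of non-empty urns are
\[
R_k=|\{X_1,\ldots,X_k\}|,\qquad R'_k=|\{X_{n-k+1},\ldots,X_n\}|,\qquad 0\le k\le n.
\]
In a model of a text, urns are words and the two processes count different words from the two ends. We assume the Zipf law
\begin{equation}\label{zipf}
p_1\ge p_2\ge\ldots,\qquad p_i\sim c\,i^{-1/\theta},\qquad 0<\theta<1.
\end{equation}
Karlin (1967) proved that
\[
N:=\E R_n\sim\Gamma(1-\theta)(cn)^\theta
\]
and that $(R_n-N)/\sqrt N$ converges weakly to the centered normal law with variance $2^\theta-1$.

Chebunin and Kovalevskii (2016) proved the functional CLT for $R$. Chebunin and Kovalevskii (2022) proved it for the pair $(R,R')$ and derived omega-square tests of homogeneity. Their results describe the tests under the null hypothesis. We study the complementary question: {\em what is the smallest change of vocabulary that the two processes reveal, and how much does the second process add?}

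The earlier work closest to ours is of three types.

1. Applications of the pair $(R,R')$. Abebe, Chebunin, Kovalevskii and Zakrevskaya (2022) test homogeneity by the difference of the two processes. Abebe, Chebunin and Kovalevskii (2024) estimate a change point consistently when the two parts have different Zipf exponents. In our problem the parts have identical ranked probabilities and share almost all their urns. We know of no earlier detection boundaries for these processes.

2. Irregular intensities of point processes. Dachian (2011) estimates the location of a pole of a Poisson intensity, and such a pole appears below. Brandenberger, Mossel and Sridhar (2025) cancel an unknown smooth intensity by discrete derivatives. Our test uses a projection on polynomials for the same purpose.

3. Second moment methods. Lower bounds by a truncated second moment of a mixture of likelihood ratios are classical, see Ingster and Suslina (2003). For $\theta=1/2$ we adapt the multiscale truncation that Berestycki (2017) used for Gaussian multiplicative chaos.

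\section{Main results}

Let $\eps=\eps_n\to0$, and let $S=S_n$ be a set of urns of density $\eps$ in the following sense:
\begin{equation}\label{dens}
|S_n\cap[1,j]|\le C\eps_n j\ \text{ for all } j,n;\qquad
|S_n\cap[1,j_n]|\sim\eps_nj_n\ \text{ if }\ \eps_nj_n\to\infty .
\end{equation}
The multiples of $[1/\eps]$ are an example. A {\em change at} $m$ replaces $X_k$ by $-X_k$ whenever $k>m$ and $X_k\in S$. Thus every word of $S$ gives way to a new synonym. We write $\P_m$ for this model and $\P_0$ for the homogeneous one.

Fix $0<\tau_1<\tau_2<1$. The minimax risk is
\[
\gamma_n=\inf_\varphi\Big(\E_0\varphi+\max_{n\tau_1\le m\le n\tau_2}\E_m(1-\varphi)\Big),
\]
where $\varphi$ runs over all randomized tests based on $(R_k,R'_k)_{k\le n}$. These tests may depend on $(p_i)$ and $S$. Put
\[
\rho=\frac{\theta}{1-\theta},\quad a(t)=t^{\theta-1}-1,\quad I(t)=a(t)^{-\rho}+a(1-t)^{-\rho},\quad I_*=\min_{[\tau_1,\tau_2]}I,
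\]
\begin{equation}\label{star}
\eps^*=\left(\frac{\sin\pi\rho}{\pi(1-\theta)I_*}\cdot\frac{\log N}{N}\right)^{1-\theta}\ \text{ if }\theta<\frac12,
\qquad
\eps^*=\frac{2}{\sqrt{I_*N}}\ \text{ if }\theta=\frac12 .
\end{equation}

\begin{theorem}
Let (\ref{zipf}) and (\ref{dens}) hold.

(i) Let $\theta<1/2$. Then $\gamma_n\to0$ if $\liminf\eps/\eps^*>1$, and $\gamma_n\to1$ if $\limsup\eps/\eps^*<1$.

(ii) Let $\theta=1/2$. Then $\gamma_n\to0$ if $\liminf\eps/\eps^*>1$, and $\liminf\gamma_n>0$ if $\limsup\eps/\eps^*<1$.

(iii) Let $\theta>1/2$. Then $\gamma_n\to0$ if and only if $\eps\sqrt N\to\infty$.

(iv) Let $\theta\ge1/2$. Then $\gamma_n\to1$ if and only if $\eps\sqrt N\to0$.
\end{theorem}

The transition has a simple source. At distance $u$ after the change, on the time scale $[0,1]$, the intensity of first occurrences gains the term $\theta\eps Nu^{\theta-1}$. This pole is square integrable only for $\theta>1/2$. We do not treat the case $\eps\sim\eps^*$.

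\begin{theorem}
Theorem 1 holds for tests based on the forward process alone, with $I_*$ replaced by $\tau_1^\theta$ in (\ref{star}).
\end{theorem}

By symmetry, the constant for the backward process alone is $(1-\tau_2)^\theta$. Note that
\[
I(t)>t^\theta+(1-t)^\theta,
\]
so the pair gives more than the sum of the two separate contributions. The reason is that the pair shows which balls are alone in their urns. These balls are noise, and the test can discard them.

{\bf Example 1.} Let $\theta=1/2$, and let $[\tau_1,\tau_2]$ shrink to the point $1/2$. Then $\eps^*\sqrt N$ tends to $2^{5/4}\approx2.38$ for one process and to $2/\sqrt{2+2\sqrt2}\approx0.91$ for the pair.

The boundary (\ref{star}) can be attained without knowing the model.

\begin{theorem}
There are randomized tests $\varphi_n$, based on $(R,R')$ and depending only on $n,\tau_1,\tau_2$, such that

(i) $\E_0\varphi_n\to0$ for every distribution $(p_i)$;

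(ii) if (\ref{zipf}) and (\ref{dens}) hold, $\theta\le1/2$ and $\liminf\eps/\eps^*>1$, then $\E_m\varphi_n\to1$ uniformly in $n\tau_1\le m\le n\tau_2$.
\end{theorem}

Let $W_n^2$ be the statistic of Chebunin and Kovalevskii (2022). It is the sum of the squared $L^2[0,1]$ norms of the piecewise linear bridges with values
\[
\big(R_k-(k/n)^\theta R_n\big)/\sqrt{R_n},\qquad \big(R'_k-(k/n)^\theta R_n\big)/\sqrt{R_n}
\]
at the points $k/n$. They show that it converges weakly under $\P_0$; for this it suffices that $p_i=ci^{-1/\theta}(1+o(i^{-1/2}))$.

\begin{corollary}
Assume this condition, (\ref{zipf}) and (\ref{dens}), and let $n\tau_1\le m\le n\tau_2$. If $\eps\sqrt N\to\infty$, then $W_n^2\to_p\infty$ under $\P_m$. If $\eps\sqrt N\to0$, then $W_n^2$ has the same limit law under $\P_m$ as under $\P_0$. So the omega-square test attains the optimal order of $\eps$ if and only if $\theta\ge1/2$.
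\end{corollary}

\section{Poissonization}

Below $C$ and $c'$ denote positive constants that may change from line to line. Put
\[
\lambda_i=np_i,\qquad G(u)=\sum_{i\in S}\lambda_ie^{-\lambda_iu}.
\]

\begin{lemma}
For $u>0$,
\[
\sum_{i\in S}\min(1,\lambda_iu)\le C\eps Nu^\theta,\qquad G(u)\le C\eps Nu^{\theta-1},\qquad G(0)\le C(\eps N)^{1/\theta}.
\]
If $u=u(n)\le1$ and $\eps Nu^\theta\to\infty$, then $G(u)\sim\theta\eps Nu^{\theta-1}$. The same holds for the set of all urns, with $\eps=1$.
\end{lemma}

\begin{proof}
Let $\alpha_S(x)=|\{i\in S:\lambda_i\ge x\}|$. By (\ref{zipf}) and (\ref{dens}), $\alpha_S(x)\le C\eps Nx^{-\theta}$, and $\alpha_S(x)\sim\eps Nx^{-\theta}/\Gamma(1-\theta)$ when the right side tends to infinity. The three quantities in the lemma equal
\[
\int_0^1\alpha_S(x/u)\,dx,\qquad \frac1u\int_0^\infty(1-x)e^{-x}\alpha_S(x/u)\,dx,\qquad\int_0^\infty\alpha_S(x)\,dx .
\]
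This gives the bounds, since $\alpha_S(x)=0$ when $C\eps Nx^{-\theta}<1$. The asymptotics follows by dominated convergence.
\end{proof}

We call the first and the last ball of an urn with at least two balls an {\em opener} and a {\em closer}. The only ball of an urn is a {\em singleton}. These balls are {\em events}, and all other balls are {\em blanks}. Observing $(R,R')$ is the same as observing the role of every ball.

In the {\em Poisson scheme}, the urns receive balls according to independent Poisson processes on $[0,1]$ with intensities $\lambda_i$. A change at $\tau$ splits each urn of $S$ into two urns, working on $[0,\tau]$ and on $(\tau,1]$. Throughout, $\tau$ stays in a compact subset of $(0,1)$. Let $\Xi$ be the point process of the events, with their roles but without urn labels.

Without a change, openers have intensity
\begin{equation}\label{mu}
\mu(x)=\sum_i\lambda_i(e^{-\lambda_ix}-e^{-\lambda_i})\sim\theta Na(x).
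\end{equation}
A change at $\tau$ adds to it the function
\begin{equation}\label{nu}
\nu(x)=G(x-\tau)\I(x>\tau)+O(\eps N).
\end{equation}
Indeed, the remainder is $G(1)-G(\tau)$ for $x<\tau$ and $G(1)-G(x)-G(1-\tau)$ for $x>\tau$. Both formulas are uniform on compact subsets of $(0,1)$. The formulas for closers follow by time reversal.

Choose $i_0\to\infty$ with $i_0\le\log n$ and $i_0<\min S$. Let $\Xi^*$ be $\Xi$ with labels attached to the events of the urns $i\le i_0$.

\begin{lemma}
(a) Let $(p_i)$ be arbitrary. Take either the single interval $B=[0,1]$ or the two intervals $B=[0,\tau]$, $B=(\tau,1]$. Condition the Poisson scheme, with or without a change at $\tau$, on a prescribed number $n|B|+O(\sqrt n)$ of balls in each $B$. Then the law of the labelled events changes by $o(1)$ in total variation.

(b) Let (\ref{zipf}) and (\ref{dens}) hold, and let $\eps=O(N^{-1/2})$. There is a Markov kernel with the following property. Up to $o(1)$ in total variation, it transforms $\Xi^*$ into $(R,R')$ under $\P_0$ if there is no change, and into $(R,R')$ under $\P_m$ with $m$ binomial $(n,\tau)$ if there is a change at $\tau$. In the same sense, $R$ can be obtained from the times of the first balls, labelled for $i\le i_0$.
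\end{lemma}

\begin{proof}
An urn is {\em active} between its first and last balls, and {\em idle} for the rest of its working time. Given the labelled events, the blanks form a Poisson process whose intensity $\Lambda(t)$ is the sum of $\lambda_i$ over the urns active at $t$.

(a) Let $e_B$ be the number of events in $B$. Then $e_B+\int_B\Lambda$ has mean $n|B|$. The number of events of urn $i$, and its idle time multiplied by $\lambda_i$, have second moments at most $C\min(1,\lambda_i)$. Since the urns are independent and $\sum_i\min(1,\lambda_i)=o(n)$,
\[
e_B=o_p(n),\qquad e_B+\int_B\Lambda=n|B|+o_p(\sqrt n).
\]
Divide the conditional probability of the prescribed counts, given the labelled events, by the unconditional one. By the local limit theorem for the Poisson law, the ratio tends to 1 in probability. It is the density of the conditioned law, so Scheff\'e's lemma applies.

(b) Condition on a total of $n$ balls. The balls, taken in time order, then follow the required discrete model. Given the labelled events, the blanks are i.i.d.\ with density proportional to $\Lambda$. Let $\overline\Lambda$ be $\Lambda$ with the contribution of the urns $i>i_0$ replaced by its expectation in the homogeneous Poisson scheme. The kernel completes $\Xi^*$ to $n$ balls by i.i.d.\ blanks with density proportional to $\overline\Lambda$.

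By (a), it suffices to compare the two densities in the unconditioned scheme. The integrated variance of $\Lambda-\overline\Lambda$ is at most $C\sum_{i>i_0}\lambda_i=o(n)$. Its mean is bounded by $G(0)$ and has $L^1$ norm $O(\eps N)$. By Lemma 1, $G(0)\eps N=O(N^{(1+1/\theta)/2})=o(n)$. Hence $\E\int(\Lambda-\overline\Lambda)^2=o(n)$. If $y$ is the idle time of urn 1, then $\E y\le2/\lambda_1$ and
\[
\int\big(\Lambda^{1/2}-\overline\Lambda^{1/2}\big)^2\le\frac1{\lambda_1}\int(\Lambda-\overline\Lambda)^2+y\sum_{i>i_0}\lambda_i\to_p0 .
\]
As $\int\Lambda\sim n$, the squared Hellinger distance between the normalized densities is $o_p(1/n)$. This proves the claim for the pair. For $R$, let each urn be active from its first ball to the end of its working time, and treat all its later balls as blanks.
\end{proof}

\section{Test for unknown probabilities}

Give the balls the times $U_{(1)}<\ldots<U_{(n)}$ of an independent uniform sample on $[0,1]$. The test scans over the parameters
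\[
l\in\{1,\ldots,l_n\},\quad d\in\{1,2,4,\ldots\}\cap[1,n],\quad\beta\in(\log n)^{-2}\mathbb Z\cap[0,1],
\]
\[
b_+,b_-\in\{e^{-j/\log n}:j\ge0\}\cap[1/n,1],\quad t\in d^{-1}\mathbb Z\cap[\tau_1/2,(1+\tau_2)/2].
\]
Here $l_n\le\log n$ tends to infinity slowly, as specified below. Put $s=n^{-1/l}$ and
\[
w_\pm(u)=b_\pm u^{-\beta}\,\I\big(\sqrt{\log n}/d\le u\le s\big).
\]
Let $q_\pm$ be the projection of $w_\pm$ in $L^2[0,s]$ on the polynomials of degree less than $2l$. By scaling,
\begin{equation}\label{proj}
\sup|q_\pm|\le C_l\,s^{-1}\int w_\pm .
\end{equation}
We keep only the parameters for which $\sup|q_\pm|\le1/2$. Let $f_\pm=w_\pm-q_\pm$ on $(0,s]$ and $f_\pm=0$ elsewhere. Define
\[
\Pi=\prod_{\text{openers }x}\big(1+f_+(x-t)\big)\prod_{\text{closers }x}\big(1+f_-(t-x)\big).
\]
The test $\varphi_n$ rejects homogeneity if $\Pi>d\log^9n$ for some value of the parameters.

\begin{proof}[Proof of Theorem 3]
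By Lemma 2(a), we may compute the size in the Poisson scheme. The same is true for the power. Indeed, given $U_{(m)}=\tau$, the balls other than ball $m$ form the Poisson scheme with a change at $\tau$, conditioned on the counts $m-1$ and $n-m$. Here $m-n\tau=O_p(\sqrt n)$. With probability tending to 1, ball $m$ is a blank, and then its removal does not alter $\Xi$.

{\bf Step 1 (size).} For any $(p_i)$ we have $|\mu^{(k)}(x)|\le n(k/x)^k$, $k\ge1$. The function $f_+$ is orthogonal to polynomials of degree less than $2l$, and $\int|f_+|\le C_l\log n$. By Taylor's formula,
\begin{equation}\label{bias}
\Big|\int f_+(x-t)\mu(x)\,dx\Big|\le C_l\,ns^{2l}\log n=C_l\frac{\log n}{n}\le1,
\end{equation}
and likewise for closers. We choose $l_n$ so that the last inequality and the bound $s\le\min(\tau_1,1-\tau_2)/4$ hold for all $l\le l_n$. This choice does not depend on $(p_i)$.

No urn has both a closer before $t$ and an opener after $t$. So each urn contributes at most one non-trivial factor to $\Pi$. Independence of the urns, the inequality $1+y\le e^y$ and (\ref{bias}) give $\E\Pi\le e^2$. There are $O(\log^8n)$ values of $(l,d,\beta,b_+,b_-)$, and at most $2d$ values of $t$ for each. By Markov's inequality, the size is $O(1/\log n)$.

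{\bf Step 2 (information).} Put $H(x)=(1+x)\log(1+x)-x$. For $\theta<1/2$,
\[
\int_0^\infty H(v^{\theta-1})\,dv=\int_0^\infty\frac{\log(1+x)}{x^{1+\rho}}\,dx=\frac{\pi}{\rho\sin\pi\rho}.
\]
Therefore, for any $a,\eps>0$,
\begin{equation}\label{KL}
\theta Na\int_0^\infty H\Big(\frac{\eps u^{\theta-1}}{a}\Big)du=\frac{\pi(1-\theta)}{\sin\pi\rho}\,N\eps^{1/(1-\theta)}a^{-\rho}.
\end{equation}

Let $y=\eps/\eps^*$. Fix $l>1/\theta$ with $(1-2/l)\liminf y>1$. Take $d\in[N,2N)$, and take the grid values of $\beta$, $b_+$, $b_-$, $t$ nearest to $1-\theta$, $\eps^*/a(\tau)$, $\eps^*/a(1-\tau)$, $\tau$. We write $w,q,f$ as functions of $x$, and each integral below is the sum of the integrals for openers and for closers. By (\ref{mu}), (\ref{KL}) and the relation $H(x)\sim x^2/2$ at zero,
\[
\mathcal K:=\int\mu H(w)\sim\frac{I(\tau)}{I_*}\log N\times
\begin{cases}1,&\theta<1/2,\\ 1-2/l,&\theta=1/2.\end{cases}
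\]

{\bf Step 3 (power).} By (\ref{nu}) and Lemma 1, $\nu=(1+o(1))y\mu w$ uniformly on the support of $w$. Over the windows of length $s$ we have $\int(|\nu|+\mu w)\le C\eps Ns^\theta$. By (\ref{proj}), $\sup|q|\le C\eps^*s^{\theta-1}\to0$. Also $(\eps^*)^2Ns^{2\theta-1}=O(1)$. Now use
\[
\log(1+f)=\log(1+w)-\frac{q}{1+w}+O(q^2)
\]
and the relation $\int\mu q=\int\mu w+O(1)$, which is (\ref{bias}). We obtain
\[
\E\log\Pi=\int(\mu+\nu)\log(1+f)=\mathcal K+\int(\nu-\mu w)\log(1+w)+O(y)\ge(1-o(1))\,y\mathcal K,
\]
because $w\log(1+w)\ge H(w)$.

Each urn has at most two events. Moreover, $\log^2(1+w)\le w\log(1+w)\le2H(w)$ and $\sup\log(1+w)=O(\log\log n)$. Hence
\[
{\bf Var}\log\Pi\le2\int(\mu+\nu)\log^2(1+f)\le Cy\mathcal K\log\log n .
\]
The rejection level is $\log(d\log^9n)\sim\log N$, and $\liminf y\mathcal K/\log N>1$. Chebyshev's inequality completes the proof.
\end{proof}

For the forward process alone, drop the closers and use all first balls in place of openers. Then (\ref{nu}) is still valid, and (\ref{mu}) becomes $\sum_i\lambda_ie^{-\lambda_ix}\sim\theta Nx^{\theta-1}$. The proof is unchanged, with $I(\tau)$ replaced by $(\tau^{\theta-1})^{-\rho}=\tau^\theta$.

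\section{Tests at the rate $N^{-1/2}$}

Construct $\P_0$ and $\P_m$ from the same balls. Let $V$ be the number of urns of $S$ that have balls on both sides of the change. The change increases $R_n$ by $V$, increases each $R_k$ and $R'_k$ by at most $V$, and does not affect $R_k$ for $k\le m$.

By Lemma 1, $\E V\le C\eps N$. If $\eps N\to\infty$, then the urns of $S$ with $\lambda_i\ge1$ give $\E V\ge c'\eps N$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so ${\bf Var}\,V\le\E V$.

Consider the test that rejects when $R_n>N+c'\eps N/4$. By Karlin's CLT, its risk tends to 0 if $\eps\sqrt N\to\infty$, and stays away from 1 if $\liminf\eps\sqrt N>0$. This gives the upper bounds in parts (iii) and (iv) of Theorems 1 and 2.

\begin{proof}[Proof of Corollary 1]
If $\eps\sqrt N\to0$, then $V=o_p(\sqrt N)$, and both bridges change by $o_p(1)$ uniformly. If $\eps\sqrt N\to\infty$, then $V/\sqrt N\to_p\infty$, and on $[\tau_1/4,\tau_1/2]$ the forward bridge equals $O_p(1)-(1+o_p(1))t^\theta V/\sqrt N$. The last statement now follows from Theorem 1.
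\end{proof}

\section{Proof of Theorems 1 and 2}

Only the lower bounds remain. We need two lemmas on points hidden in an unordered sample. Recall that $Q_n$ is contiguous to $P_n$ if $P_n(A_n)\to0$ implies $Q_n(A_n)\to0$.

\begin{lemma}
Let $P$ be the law of an unordered i.i.d.\ sample of size $M$. Let $Q$ be its law when $r$ of the points instead have densities $f_j\le b_j$ with respect to the common law, all points remaining independent. Put $k=[M/r]$. If $\sum b_j/k=O(1)$ and $\sum b_j^2/k^2\to0$, then $P$ and $Q$ are mutually contiguous. If $\sum b_j/k\to0$, then $\|P-Q\|\to0$.
\end{lemma}

\begin{proof}
Reveal more: hide point $j$ at a random place in its own group of size $k$. The likelihood ratio becomes $L=\prod L_j$, where $L_j$ is the average of $f_j$ over group $j$. Under $P$, the $L_j$ are independent, with mean 1 and variance at most $b_j/k$. So $\E L^2\le\exp(\sum b_j/k)$. This gives contiguity of $Q$ to $P$, and the last claim.

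Chernoff's bound with $e^{-x}\le1-x+x^2/2$ gives $P(L_j<1/2)\le e^{-k/(8b_j)}\le Cb_j^2/k^2$. Thus, with probability tending to 1, all $L_j\ge1/2$, and then
\[
\log L\ge\sum(L_j-1)-\sum(L_j-1)^2=O_p(1).
\]
This gives the reverse contiguity.
\end{proof}

\begin{lemma}
Let $U_1,\ldots,U_M$ be i.i.d.\ uniform on an interval $J$, and let $M>2r$. Let $L$ be the likelihood ratio of the unordered sample when $r$ of the points instead have Lebesgue densities $f_1,\ldots,f_r$. Define $L'$ in the same way from $f'_1,\ldots,f'_r$. Put $g=\sum f_i$, $g'=\sum f'_i$ and $\mu_0=(M-2r)/|J|$. If $0\le\psi\le\kappa$, then
\[
\E\Big[LL'e^{-\sum_k\psi(U_k)}\Big]\le\exp\Big\{-\int_J(\mu_0+g+g')(1-e^{-\psi})+\frac{e^{2\kappa}}{\mu_0}\int_Jgg'\Big\}.
\]
\end{lemma}

\begin{proof}
$L$ is the average of $\prod_i|J|f_i(U_{\pi(i)})$ over all injections $\pi$, and similarly for $L'$. Two independent injections define the partial matching $\{(i,j):\pi(i)=\pi'(j)\}$. In terms of falling factorials, a given matching of size $k$ has probability $(M-r)_{r-k}/(M)_r\le(M-r)^{-k}$.

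Put $\phi=e^{-\psi}$. A matched pair contributes
\[
|J|\int f_if'_j\phi\le e^{2\kappa}|J|\int f_if'_j\int f_i\phi\int f'_j\phi .
\]
An unmatched index contributes $\int f_i\phi$ or $\int f'_j\phi$. At least $M-2r$ points are unused, and each contributes $|J|^{-1}\int\phi\le1$. So the expectation is at most
\[
\Big(\frac1{|J|}\int\phi\Big)^{M-2r}\prod_i\int f_i\phi\ \prod_j\int f'_j\phi\ \prod_{i,j}\Big(1+\frac{e^{2\kappa}|J|}{M-r}\int f_if'_j\Big).
\]
Apply $y\le e^{y-1}$ to each factor.
\end{proof}

Passing to subsequences, we assume that $\eps\sqrt N\to h<\infty$. In part (i) we have $h=0$. We write $Q\preceq P$ if $Q$ is contiguous to $P$ and, when $h=0$, also $\|Q-P\|\to0$. This relation is transitive and is preserved by Markov kernels. It may be checked conditionally on a variable that has the same law under both measures, on events of probability arbitrarily close to 1.

Fix a small $\delta>0$ and a point $\tau_0\in(\tau_1,\tau_2)$ with $I(\tau_0)<(1+\delta)I_*$. For a small $\eta>0$, the points $\tau_0\pm\eta$ and $\tau_0\pm2\eta$ cut $[0,1]$ into consecutive intervals $B_1,\ldots,B_5$. Put $J=B_2\cup B_3\cup B_4$, and let $\tau$ be uniform on $[\tau_0-\eta/2,\tau_0+\eta/2]$. Let $P$ be the law of $\Xi^*$ without a change, and $Q$ its law with a change at the random time $\tau$.

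By Lemma 2(b), it suffices to prove $Q\preceq P$ under the conditions of the lower bounds. Indeed, contiguity gives $\liminf\gamma_n>0$, and $\|Q-P\|\to0$ gives $\gamma_n\to1$.

\medskip
{\bf Step 1 (decomposition of the events).}
We divide the events into {\em frozen} events, which will be revealed, and {\em objects} of six types:
\begin{center}
\begin{tabular}{lll}
1. an opener in $B_1$; & 3. an opener in $J$; & 5. a singleton;\\
2. a closer in $B_5$; & 4. a closer in $J$; & 6. an opener with a later closer.
\end{tabular}
\end{center}
An object is {\em standard} if it is uniformly distributed on $B_1$, $B_5$, $J$, $J$, $[0,1]$ or the triangle $\{0<x<x'<1\}$, according to its type.

{\em Urns outside $S$.} Choose five disjoint sets of $[\delta_1N]$ such urns with $1\le\lambda_i\le2$, where $\delta_1>0$ is small. Assign to the sets the following five patterns of the whole contents of an urn:
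\begin{itemize}
\item one ball in $B_1$ and one in $B_5$;
\item one ball in $J$ and one in $B_5$;
\item one ball in $B_1$ and one in $J$;
\item one ball anywhere;
\item two balls anywhere.
\end{itemize}
For these urns, each pattern and the empty state have probabilities bounded away from zero. So each of them can be generated as follows. With a fixed small probability it is a {\em switch}, and then a fair coin decides whether it is empty (off) or shows its pattern (on). Otherwise it follows the residual law, and its events are frozen. A switch that is on produces standard objects. The count vectors for the five sets are
\[
e_1+e_2,\quad e_3+e_2,\quad e_1+e_4,\quad e_5,\quad e_6,
\]
where $e_j$ are the unit vectors of $\mathbb Z^6$. They form a basis of the lattice $\mathcal L=\{v:v_1+v_3=v_2+v_4\}$.

Now take any other urn $i>i_0$ outside $S$. If it has no ball in $B_1$, exactly one in $J$ and at least one in $B_5$, then its opener is a standard object of type 3. The mirror rule gives standard objects of type 4. All remaining events of urns outside $S$ are frozen.

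Given the frozen events and the numbers of standard objects, these objects are independent and uniform. By the law of large numbers, with probability tending to 1 the number of each type lies between $c'N$ and $CN$. If $\eta$ and then $\delta_1$ are small enough, Lemma 1 shows that the numbers of types 3 and 4 exceed, respectively,
\begin{equation}\label{count}
(1-\delta/2)\,\theta Na(\tau_0)|J|\quad\text{and}\quad(1-\delta/2)\,\theta Na(1-\tau_0)|J| .
\end{equation}

{\em Urns of $S$.} We construct both hypotheses from the same balls. An urn is {\em left-anchored} if it has balls in $B_1$ and in $B_2$, and {\em right-anchored} if it has balls in $B_4$ and in $B_5$. We freeze the first ball of each left-anchored urn and the last ball of each right-anchored urn. These events are the same under both hypotheses and do not depend on $\tau$.

Without a change, the unfrozen events of an urn form at most one object. It has type 2 or 4 if the urn is only left-anchored, type 1 or 3 if it is only right-anchored, and type 5 or 6 if it is neither.

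With a change, the last ball before $\tau$ of a left-anchored urn is an object of type 4. The first ball after $\tau$ of a right-anchored urn is an object of type 3. We call these objects {\em signal points}. A non-empty half of an urn that is not anchored on that side gives an object of type 5 or 6.

All objects of urns of $S$ other than signal points are called {\em ordinary}.

\medskip
{\bf Step 2 (reduction to two uniform samples).}
Let $P_1$ and $Q_1$ be the laws obtained from $P$ and $Q$ when every ordinary object is replaced by an independent standard one of the same type.

Condition on $\tau$, the frozen events, the signal points, the numbers of standard objects, and the numbers of balls of each urn of $S$ in the six intervals into which $\tau$ and the $B_j$ cut $[0,1]$. The ordinary objects are then independent. An ordinary object of an urn with $n_i$ balls has density at most $Cn_i^2$ with respect to the standard law. Such an urn misses one of $B_1,B_2,B_4,B_5$, and by Lemma 1
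\[
\sum_{i\in S}\E\big[n_i^4;\ \text{urn $i$ misses one of }B_1,B_2,B_4,B_5\big]\le C\sum_{i\in S}\min(1,\lambda_i)\le C\eps N .
\]
So Lemma 3 applies to each type, with $1/k=O_p(\eps)$, $\sum b_j/k=O_p(\eps^2N)$ and $\sum b_j^2/k^2=O_p(\eps^3N)$. Hence $Q\preceq Q_1$ and $P_1\preceq P$.

Let $v^0$ and $v^1$ be the count vectors of the objects of urns of $S$ without and with the change. Under each hypothesis the numbers of openers and closers are equal, and the frozen events coincide. Therefore $v^0-v^1\in\mathcal L$. Also $|v^0-v^1|=O_p(\eps N)$.

Obtain $Q_2$ from $Q_1$ by adding the five coordinates of $v^0-v^1$ in our basis to the numbers of switches that are on. Given the switches, these numbers are independent binomial $(K_j,1/2)$ variables with $K_j\asymp N$, independent of the urns of $S$. By the local limit theorem, a shift by $O(\sqrt N)$ gives a mutually contiguous law, and a shift by $o(\sqrt N)$ changes the law by $o(1)$. Hence $Q_1\preceq Q_2$. Under $Q_2$, the frozen events and the total numbers of objects of each type are the same as under $P_1$.

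Now condition on the following data, which are independent of $\tau$:
\begin{itemize}
\item the frozen events and the total numbers of objects of each type;
\item for each urn of $S$, its balls in $B_1\cup B_5$ and whether it hits $B_2$ and $B_4$;
\item all balls of the urns of $S$ that are anchored on neither side.
\end{itemize}
The last two items determine $v^0$. Only the samples of types 3 and 4 can now distinguish $Q_2$ from $P_1$. We mark them by $+$ and $-$. Under $P_1$ they are independent uniform samples on $J$ of sizes $M_\pm$. Under $Q_2$, given $\tau$, they contain $r_\pm$ independent signal points, one for each urn anchored on the corresponding side.

By (\ref{count}) and Lemma 1, we may assume that $r_\pm\le C\eps N$, $M_\pm\le CN$ and
\[
\mu_\pm:=\frac{M_\pm-2r_\pm}{|J|}\ge\theta Na_\pm,\qquad a_+=(1-\delta)a(\tau_0),\quad a_-=(1-\delta)a(1-\tau_0).
\]
From here on we write formulas for the sample $+$; the other sample is its mirror image. The signal point of urn $i$ lies to the right of $\tau$. Its density equals $\lambda_ie^{-\lambda_i(x-\tau)}$ on $B_3\cap(\tau,1]$. On $B_4$ it equals
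\[
\frac{\lambda_ie^{-\lambda_i(x-\tau)}}{1-e^{-\lambda_i\eta}}\le(\lambda_i+1/\eta)e^{-\lambda_i\eta/2}\le C .
\]
So the sum $g_\tau$ of these densities satisfies
\begin{equation}\label{g}
g_\tau(\tau+u)\le G(u)\quad(0<u\le\eta/2),\qquad g_\tau(x)\le C\eps N|x-\tau|^{\theta-1}\quad(x\in J).
\end{equation}

Let $Q_\tau$ be the conditional law of the two samples given $\tau$, and $L_\tau$ its likelihood ratio. The symbol $\E$ now refers to uniform samples, and $\E_\tau$ to averaging over $\tau$. It remains to show that the law with density $\E_\tau L_\tau$ is $\preceq$ the uniform one.

\medskip
{\bf Step 3 (the second moment).}
Let $\tau'$ be an independent copy of $\tau$, and $\Delta=|\tau-\tau'|$. Lemma 4 with $\psi=0$ and (\ref{g}) give
\begin{equation}\label{second}
\log\E L_\tau L_{\tau'}\le C\eps^2N\times
\begin{cases}1,&\theta>1/2,\\ \log(e/\Delta),&\theta=1/2,\\ \Delta^{2\theta-1},&\theta<1/2.\end{cases}
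\end{equation}
Thus $\E(\E_\tau L_\tau)^2$ is bounded if $\theta>1/2$, and tends to 1 if $\theta\ge1/2$ and $h=0$. This proves (iii) and (iv).

\medskip
{\bf Step 4 (the case $\theta=1/2$).}
Let $0<h<2/\sqrt{I_*}$. For small $\delta$,
\[
\sigma:=\frac{(1+\delta)^2h^2}{4}\Big(\frac1{a_+}+\frac1{a_-}\Big)<1-3\delta .
\]
Put $d_j=e^{-j}\eta/2$, and let $j_n$ be the last index with $d_j\ge\log N/N$. For $0\le j\le j_n$ define
\[
\psi_j(\tau+u)=\frac{(1+\delta)h\sqrt N}{2\mu_+\sqrt u}\,\I(d_j\le u\le d_0).
\]
Then $\psi_j\le\kappa$ with $\kappa\to0$. By (\ref{g}) and Lemma 1, $g_\tau\le\mu_+\psi_j$ on the support of $\psi_j$. The sum of $\frac12\int\mu_\pm\psi_j^2$ over the two samples is at most $\sigma j$.

Let $T_j$ be the sum of $\psi_j$ over the points of both samples, with the mirror function for the sample $-$. Under $Q_\tau$, this is a sum of independent bounded variables, with variance $O(j)$. Let $m_j$ be its mean under $Q_\tau$, and put
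\[
A_\tau=\{T_j\le m_j+\delta j+K\ \text{ for all }j\le j_n\}.
\]
By Bernstein's inequality, $Q_\tau(A_\tau^c)\le\sum_je^{-c'(\delta j+K)}$, which is small for large $K$. So for contiguity it suffices to show that $\E_\tau[L_\tau\I(A_\tau)]$ is bounded in $L^2$ for each $K$.

Let $j\le j_n$ be the largest index with $d_j\ge\Delta$, and $j=0$ if there is none. We use $\I(A_\tau)\le e^{m_j+\delta j+K-T_j}$, Lemma 4, and $1-e^{-\psi}\ge\psi-\psi^2/2$. Write $g=g_\tau$, $g'=g_{\tau'}$, $\psi=\psi_j$. The sample $+$ contributes $\int(\mu_++r_+/|J|+g)\psi$ to $m_j$. So its contribution to $\log\E[L_\tau L_{\tau'}e^{m_j-T_j}]$ is at most
\[
\frac{r_+}{|J|}\int\psi+\frac12\int(\mu_++g+g')\psi^2-\int g'\psi+\frac{e^{2\kappa}}{\mu_+}\int gg' .
\]
The first term is $O(1)$. By (\ref{g}), $\int(g+g')\psi\le C(j+1)$. On the support of $\psi$ we have $gg'/\mu_+\le g'\psi$. Off this support, $g\le C\sqrt N$ except on $(\tau,\tau+d_j)$. Hence the contribution is at most
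\[
\frac12\int\mu_+\psi^2+C\kappa j+C+\frac CN\int_\tau^{\tau+d_j}gg' .
\]

If $\Delta\ge\log N/N$, then $d_j<e\Delta$, and the last term is $O(1)$ by (\ref{g}). Otherwise $d_j<e\log N/N$. Since also $g,g'\le G(0)+Cr_+\le CN$, the Cauchy--Schwarz inequality bounds the last term by $C\log\log N\le C+\frac\delta2\log(1/\Delta)$. As $e^j\le1/\Delta$, in both cases
\[
\E[L_\tau L_{\tau'}\I(A_\tau)]\le C\Delta^{-\sigma-3\delta}.
\]
The right side is integrable in $(\tau,\tau')$. This proves (ii).

\medskip
{\bf Step 5 (the case $\theta<1/2$).}
Let $\eps\le y\eps^*$ with a fixed $y<1$. We show below that for some $\delta_2>0$
\begin{equation}\label{tail}
Q_\tau(L_\tau>N^{1-\delta_2})\to0\quad\text{uniformly in }\tau.
\end{equation}
Granting this, put $\widetilde L=\E_\tau[L_\tau\I(L_\tau\le N^{1-\delta_2})]$. Then $\E\widetilde L\to1$. The pairs with $\Delta\le N^{-1+\delta_2/2}$ contribute $O(N^{-\delta_2/2})$ to $\E\widetilde L^2$. For the other pairs, the right side of (\ref{second}) is at most $C(\log N)^{2-2\theta}(N\Delta)^{2\theta-1}\to0$. So $\widetilde L\to1$ in $L^2$, which proves (i).

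To prove (\ref{tail}), say that a law $Q'$ has {\em cost} at most $\beta$ relative to $P'$ if
\[
\sup_A\big(Q'(A)-N^{\beta'}P'(A)\big)\to0\quad\text{for every }\beta'>\beta.
\]
Costs add along chains of laws and over independent samples. By Markov's inequality, it suffices to show that $Q_\tau$ has cost less than 1 relative to the uniform law. We pass from one to the other in three moves, in each sample.

Put $u_n=\log N/N$ and $\omega=\log\log N$, so that $\eps\le Cu_n^{1-\theta}$. Call a signal point {\em heavy} if its urn has $\lambda_i\ge1/(\omega u_n)$. By Lemma 1, the number of heavy points is $r_0\le C\omega^\theta\log N$, and their rates satisfy $\lambda_i\le G(0)\le C(\log N)^{1/\theta}/u_n$.

{\em First move.} Replace the other signal points by uniform ones. By Lemma 1, the sum of their densities at $\tau+u$ is at most $C\eps N\max(u,\omega u_n)^{\theta-1}$. Apply Lemma 4 with $\psi=0$ to the sample without the heavy points. The logarithm of the second moment of the likelihood ratio is at most
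\[
C\eps^2N(\omega u_n)^{2\theta-1}\le C\omega^{2\theta-1}\log N=o(\log N).
\]
So this move has cost 0.

{\em Second move.} Sort the heavy points by their rates into $O(\omega^2)$ classes $[\ell_b,(1+1/\omega)\ell_b)$, of sizes $r_b$. With probability tending to 1, all heavy points lie in $[\tau,\tau+\eta/2]$. On this interval, the density of a point of class $b$ is at most $(1+1/\omega)\bar f_b$. Here $\bar f_b$ is the density proportional to $e^{-\ell_b(x-\tau)}$ on the interval. Since $(1+1/\omega)^{r_0}=N^{o(1)}$, replacing the densities by $\bar f_b$ has cost 0.

Put $\bar g=\sum r_b\bar f_b$ and $\bar\mu=(M_+-r_0)/|J|$. Let $\overline Q$ be the law of $M_+$ i.i.d.\ points with density $(\bar\mu+\bar g)/M_+$. Our current law is $\overline Q$ conditioned on the components of this mixture having their mean sizes. The numbers $\pi_k=e^{-k}k^k/k!$ decrease, and $\pi_k\ge1/(e\sqrt k)$ for $k\ge1$. So the condition has probability
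\[
\frac{\pi_{M_+-r_0}}{\pi_{M_+}}\prod_b\pi_{r_b}\ge e^{-C\omega^3}=N^{-o(1)} .
\]
Thus passing to $\overline Q$ also has cost 0.

{\em Third move.} Under $\overline Q$, the log-likelihood ratio with respect to the uniform law is a sum of i.i.d.\ terms. Its mean is
\[
\int(\bar\mu+\bar g)\log(1+\bar g/\bar\mu)+M_+\log(1-r_0/M_+)\le\int\bar\mu H(\bar g/\bar\mu).
\]
Its variance is at most $\int(\bar\mu+\bar g)\log^2(1+\bar g/\bar\mu)$. We have $\bar g(\tau+u)\le(1+o(1))G(u/(1+1/\omega))$. By Lemma 1, for every $v>0$,
\[
\bar g(\tau+u_nv)\le(1+o(1))\,\theta y\eps^*N(u_nv)^{\theta-1},
\]
and the left side is at most $CNv^{\theta-1}$ for all $v$ and $n$. Hence the variance is $O(\log N)$. The expression $\bar\mu H(\bar g/\bar\mu)$ increases in $\bar g$ and decreases in $\bar\mu\ge\theta Na_+$. By dominated convergence and (\ref{KL}), the mean is at most $(y^{1/(1-\theta)}a_+^{-\rho}/I_*+o(1))\log N$.

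By Chebyshev's inequality, the total cost for the two samples is at most
\[
y^{1/(1-\theta)}\frac{a_+^{-\rho}+a_-^{-\rho}}{I_*}\le y^{1/(1-\theta)}\frac{1+\delta}{(1-\delta)^\rho},
\]
which is less than 1 for small $\delta$. This proves (\ref{tail}).

\medskip
{\bf Step 6 (the forward process alone).}
By the last part of Lemma 2(b), we may assume that only the first balls are observed, without distinction between openers and singletons. Take $\tau_0$ close to $\tau_1$. In Step 1, for urns $i>i_0$ outside $S$ and outside the five sets, also count a singleton in $J$ as a standard object of type 3. Then $a(\tau_0)$ in (\ref{count}) becomes $\tau_0^{\theta-1}$.

Step 2 is unchanged, since its lattice condition involves only the urns of $S$. After Step 2 we discard the sample $-$, which is not observed. Steps 3--5 apply to the sample $+$ with $a_+=(1-\delta)\tau_0^{\theta-1}$, and $I(\tau_0)$ becomes $\tau_0^\theta$.

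{\it Theorems 1 and 2 are proved.}

\end{document}
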